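# A short proof of asymptotic normality for weak periodic vector autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boubacar Maïnassara and Ursu (2024) showed that the least squares estimator of a periodic vector autoregression is strongly consistent and asymptotically normal when the errors are uncorrelated and strongly mixing. We give a short proof under the same assumptions. The characteristic function of the score, after a first-order correction, satisfies a scalar linear recursion whose solution is the Gaussian limit. All seasons are treated at once, the moving average representation is not truncated, and no central limit theorem is quoted.

*Key words:* periodic time series, weak white noise, least squares, characteristic function.

## 1. Introduction

In many seasonal series the autocorrelations, as well as the mean, change with the season. Periodic vector autoregressive (PVAR) models describe such series by giving each season its own coefficients. Their least squares theory was developed by Ursu and Duchesne (2009) for independent errors. A model whose errors are merely uncorrelated is called weak. Weak ARMA models were studied by Francq and Zakoïan (1998), weak vector autoregressions by Francq and Raïssi (2007), and weak periodic ARMA models by Francq et al. (2011). The weak PVAR case is the main theorem (Theorem 3.1) of Boubacar Maïnassara and Ursu (2024).

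The difficulty is that the score depends on the whole past of the noise, so it need not be mixing, and it need not be a martingale difference either. The usual proof truncates the moving average representation and applies a central limit theorem for mixing sequences (Ibragimov, 1962; Herrndorf, 1984) to the truncated score. It then bounds the variance of the remainder uniformly in the sample size, shows that the truncated covariance matrices converge, and exchanges two limits. This scheme remains in use; see Boubacar Maïnassara et al. (2026). One can instead quote a more general limit theorem, such as those of Gordin (1969) or Dedecker and Rio (2000), but the work then moves into the proof of that theorem.

Here the Gaussian limit is computed directly. Let $S_n$ be a partial sum of a linear combination of the scores, and let $g_n$ be the sum of the predictions, made at time $n$, of all later terms. We show that

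$$\varphi_n=\mathbb E\{e^{i\tau S_n}(1+i\tau g_n)\}\qquad\text{satisfies}\qquad \varphi_n=\left(1-\tfrac12\sigma^2\tau^2\right)\varphi_{n-1}+o(\tau^2),$$

uniformly in $n$. The proof then ends as it does for independent variables. This calculation replaces both the truncation scheme and the limit theorem on which that scheme rests.

The ingredients have classical sources. The variable $g_n$, and the summability condition that defines it, are due to Gordin (1969). The bound on conditional expectations by mixing coefficients is of the type given by McLeish (1975). Correcting a test function by such a term is the perturbed test function method (Kushner, 1984). The closest argument we know is that of Dedecker and Rio (2000), who use Lindeberg's method and the same expression for the variance as (11) below. Brown et al. (2026) use a one-step identity for characteristic functions in the converse direction, to solve the Poisson equation of a Markov chain. We claim no new limit theorem: the contribution is the short and complete argument obtained by combining these ideas.

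Section 2 describes the model and the assumptions. Section 3 states the theorem, and Section 4 concludes. The proof is in the Appendix.

## 2. Weak periodic vector autoregressive models

A $d$-dimensional PVAR process with period $s$ satisfies

$$\mathbf Y_{ns+\nu}=\sum_{k=1}^{p(\nu)}\boldsymbol\Phi_k(\nu)\mathbf Y_{ns+\nu-k}+\boldsymbol\epsilon_{ns+\nu},\qquad n\in\mathbb Z,\quad \nu=1,\dots,s. \tag{1}$$

The errors form a weak periodic white noise:

**(A0):** The $\boldsymbol\epsilon_t$ are centered, $\mathbb E(\boldsymbol\epsilon_t\boldsymbol\epsilon_u^\top)=\mathbf 0$ for $t\ne u$, and $\operatorname{var}(\boldsymbol\epsilon_{ns+\nu})=\boldsymbol\Sigma_{\boldsymbol\epsilon}(\nu)$ is non-singular for each $\nu$.

Put $\mathbf Y_n^*=(\mathbf Y_{ns+s}^\top,\dots,\mathbf Y_{ns+1}^\top)^\top$ and define $\boldsymbol\epsilon_n^*$ in the same way. Stacking the $s$ equations (1) in this order gives

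$$\boldsymbol\Phi_0^*\mathbf Y_n^*=\sum_{k=1}^{p^*}\boldsymbol\Phi_k^*\mathbf Y_{n-k}^*+\boldsymbol\epsilon_n^*,\qquad p^*=\lceil \max_\nu p(\nu)/s\rceil,$$

where $\boldsymbol\Phi_0^*$ is block upper triangular with diagonal blocks $\mathbf I_d$. Write $\boldsymbol\Phi^*(z)=\boldsymbol\Phi_0^*-\sum_{k=1}^{p^*}\boldsymbol\Phi_k^*z^k$.

**(A1):** $\det\boldsymbol\Phi^*(z)\neq0$ whenever $|z|\le1$.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_r$ is the $L^r$ norm. The letter $K$ denotes a finite constant that may change from line to line. By (A1), $\boldsymbol\Phi^*(z)^{-1}=\sum_{j\ge0}\mathbf C_jz^j$ on a disc of radius greater than one. As usual, the series generated by (1) is the causal solution

$$\mathbf Y_n^*=\sum_{j\ge0}\mathbf C_j\boldsymbol\epsilon_{n-j}^*,\qquad \|\mathbf C_j\|\le K\rho^j\ \text{ for some }\rho\in(0,1). \tag{2}$$

Let $\mathcal F_n=\sigma(\boldsymbol\epsilon_u^*,\,u\le n)$, and define the strong mixing coefficients

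$$\alpha(h)=\sup\left\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\mathcal F_0,\ B\in\sigma(\boldsymbol\epsilon^*_u,\,u\ge h)\right\}.$$

The last two assumptions concern the dependence of the noise.

**(A2):** The sequence $(\boldsymbol\epsilon_n^*)$ is strictly stationary and ergodic.

**(A3):** For some $\kappa>0$, $\ \mathbb E\|\boldsymbol\epsilon_0^*\|^{4+2\kappa}<\infty$ and $\sum_{h\ge0}\alpha(h)^{\kappa/(2+\kappa)}<\infty$.

## 3. Unconstrained least squares estimators

For season $\nu$, the parameter, the regressor and the score are

$$\boldsymbol\beta(\nu)=\operatorname{vec}\left(\boldsymbol\Phi_1(\nu),\dots,\boldsymbol\Phi_{p(\nu)}(\nu)\right),\qquad \mathbf X_n(\nu)=(\mathbf Y_{ns+\nu-1}^\top,\dots,\mathbf Y_{ns+\nu-p(\nu)}^\top)^\top,$$

$$\mathbf W_n(\nu)=\operatorname{vec}\{\boldsymbol\epsilon_{ns+\nu}\mathbf X_n^\top(\nu)\}=\mathbf X_n(\nu)\otimes\boldsymbol\epsilon_{ns+\nu}.$$

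Set $\boldsymbol\Omega(\nu)=\mathbb E\{\mathbf X_0(\nu)\mathbf X_0^\top(\nu)\}$ and $\hat{\boldsymbol\Omega}(\nu)=N^{-1}\sum_{n=0}^{N-1}\mathbf X_n(\nu)\mathbf X_n^\top(\nu)$. The least squares estimator $\hat{\boldsymbol\beta}(\nu)$ comes from regressing $\mathbf Y_{ns+\nu}$ on $\mathbf X_n(\nu)$ for $n=0,\dots,N-1$. When $\hat{\boldsymbol\Omega}(\nu)$ is invertible, the normal equations give

$$\hat{\boldsymbol\beta}(\nu)-\boldsymbol\beta(\nu)=\{\hat{\boldsymbol\Omega}^{-1}(\nu)\otimes\mathbf I_d\}\,\frac1N\sum_{n=0}^{N-1}\mathbf W_n(\nu). \tag{3}$$

Otherwise the estimator may be given any value. We write $\boldsymbol\beta$, $\hat{\boldsymbol\beta}$ and $\mathbf W_n$ for the vectors of dimension $d^2\sum_\nu p(\nu)$ obtained by stacking over $\nu=1,\dots,s$.

**Theorem 3.1** (Boubacar Maïnassara and Ursu, 2024). *Suppose that (A0)–(A3) hold. Then each $\boldsymbol\Omega(\nu)$ is invertible, and the series*

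$$\boldsymbol\Psi(\nu,\nu')=\sum_{h=-\infty}^{\infty}\mathbb E\left\{\mathbf X_n(\nu)\mathbf X_{n-h}^\top(\nu')\otimes\boldsymbol\epsilon_{ns+\nu}\boldsymbol\epsilon_{(n-h)s+\nu'}^\top\right\}$$

*converge absolutely. Let $\boldsymbol\Psi$ and $\boldsymbol\Theta$ be the matrices whose $(\nu,\nu')$ blocks are $\boldsymbol\Psi(\nu,\nu')$ and*

$$\boldsymbol\Theta(\nu,\nu')=\{\boldsymbol\Omega^{-1}(\nu)\otimes\mathbf I_d\}\,\boldsymbol\Psi(\nu,\nu')\,\{\boldsymbol\Omega^{-1}(\nu')\otimes\mathbf I_d\}.$$

*Then, as $N\to\infty$,*

$$N^{-1/2}\sum_{n=0}^{N-1}\mathbf W_n\ \xrightarrow{d}\ \mathcal N(\mathbf 0,\boldsymbol\Psi), \tag{4}$$

$$\hat{\boldsymbol\beta}\ \xrightarrow{a.s.}\ \boldsymbol\beta, \tag{5}$$

$$N^{1/2}(\hat{\boldsymbol\beta}-\boldsymbol\beta)\ \xrightarrow{d}\ \mathcal N(\mathbf 0,\boldsymbol\Theta). \tag{6}$$

*In particular, these limits hold for each season $\nu$, with covariance matrices $\boldsymbol\Psi(\nu)=\boldsymbol\Psi(\nu,\nu)$ and $\boldsymbol\Theta(\nu)=\boldsymbol\Theta(\nu,\nu)$.*

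The proof is given in the Appendix.

**Remark 3.1.** The matrix $\boldsymbol\Psi$ may be singular. The proof of (5) does not use (A3).

**Remark 3.2.** The original statement writes the asymptotic covariance $\boldsymbol\Theta(\nu,\nu')$ with the notation "$\lim\operatorname{cov}$". This must be read as the covariance of the limit law, as in (6), because the estimator need not have a mean.

For an example, take $d=1$, $s=2$, $p(\nu)=1$ and zero coefficients. Let the errors be independent, with $\epsilon_{2n}$ standard normal and $\epsilon_{2n+1}=\pm e^{-1/U_n}$, where $U_n$ is uniform on $(0,1)$ and the sign is fair and independent of $U_n$. Then (A0)–(A3) hold. Given the odd-indexed errors, $\hat\beta(2)$ is centered normal with variance $1/\sum_{n=0}^{N-1}\epsilon_{2n+1}^2$. Restricting to the event $\{U_0,\dots,U_{N-1}\le x\}$ gives

$$\mathbb E|\hat\beta(2)|\ge\{2/(\pi N)\}^{1/2}\,x^Ne^{1/x},\qquad 0<x<1.$$

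Letting $x\to0$ shows that $\mathbb E|\hat\beta(2)|=\infty$ for every $N$.

## 4. Conclusions

Asymptotic normality in the weak PVAR model follows from one estimate and one recursion. The estimate (9) is the only place where mixing is used, and it produces the correction $g_n$. The recursion (14) gives the Gaussian limit together with its variance.

The assumptions directly place $g_n$ only in a space $L^q$ with $q<2$. A proof through the martingale central limit theorem would therefore need a further argument to obtain square integrable martingale differences and identify their variance. In the recursion, $g_n$ is never squared: it is multiplied only by the score, which lies in the dual space.

## Appendix: Proof of Theorem 3.1

Apart from basic integration theory, we use the ergodic theorem (almost sure and in $L^1$), Lévy's continuity theorem, Slutsky's lemma and the following covariance inequality (Davydov, 1968; Hall and Heyde, 1980, Corollary A.2). If $r>2$, $U\in L^r$ is $\mathcal F_0$-measurable and $V\in L^r$ is $\sigma(\boldsymbol\epsilon_u^*,\,u\ge h)$-measurable, then

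$$|\operatorname{cov}(U,V)|\le 8\,\alpha(h)^{1-2/r}\,\|U\|_r\|V\|_r. \tag{7}$$

We write $\mathbb E_n=\mathbb E(\cdot\mid\mathcal F_n)$. By (A2), any fixed measurable function of $(\boldsymbol\epsilon_n^*,\boldsymbol\epsilon_{n-1}^*,\dots)$ defines a stationary ergodic sequence.

### ⋄ Step 1: consistency and reduction to the score

First,

$$\mathbb E(\boldsymbol\epsilon_t\mathbf Y_u^\top)=\mathbf 0\qquad\text{for }u<t. \tag{8}$$

Indeed, write $t=ns+\nu$. For $u\le ns$, (8) follows from (2) and (A0). For $ns<u<t$, it follows by induction from (1) and (A0). In particular, $\mathbb E\mathbf W_n=\mathbf 0$.

Let $\mathbf c=(\mathbf c_1^\top,\dots,\mathbf c_{p(\nu)}^\top)^\top\neq\mathbf 0$, and let $\mathbf c_k$ be its first non-zero block. By (1), $\mathbf c^\top\mathbf X_0(\nu)$ equals $\mathbf c_k^\top\boldsymbol\epsilon_{\nu-k}$ plus a linear function of the $\mathbf Y_u$ with $u<\nu-k$. These two terms are uncorrelated by (8), so

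$$\mathbf c^\top\boldsymbol\Omega(\nu)\mathbf c\ge\operatorname{var}(\mathbf c_k^\top\boldsymbol\epsilon_{\nu-k})>0.$$

Thus $\boldsymbol\Omega(\nu)$ is invertible.

By the ergodic theorem, $\hat{\boldsymbol\Omega}(\nu)\to\boldsymbol\Omega(\nu)$ and $N^{-1}\sum_{n=0}^{N-1}\mathbf W_n\to\mathbf 0$ almost surely. Hence, almost surely, (3) holds for all large $N$, and (5) follows. Stacking (3) over the seasons and applying Slutsky's lemma shows that (4) implies (6). It remains to prove the convergence of the series $\boldsymbol\Psi$ and the limit (4).

### ⋄ Step 2: construction of the correction

Fix a real vector $\boldsymbol\lambda$, and put

$$w_n=\boldsymbol\lambda^\top\mathbf W_n,\qquad S_n=w_1+\dots+w_n,\qquad S_0=0.$$

Let $r=2+\kappa$, and let $q=r/(r-1)<r$ be the conjugate exponent.

Each coordinate of $\mathbf W_n$ is a coordinate of $\boldsymbol\epsilon_n^*$ times a coordinate of one of $\mathbf Y_n^*,\dots,\mathbf Y_{n-p^*}^*$. By (2), therefore, $w_n=\sum_{j\ge0}\boldsymbol\epsilon_n^{*\top}\mathbf A_j\boldsymbol\epsilon_{n-j}^*$ for constant matrices with $\|\mathbf A_j\|\le K\rho^j$. Let $z_{n,j}$ be the $j$th term minus its mean. Since $\mathbb Ew_n=0$ and $\boldsymbol\epsilon_0^*\in L^{2r}$,

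$$w_n=\sum_{j\ge0}z_{n,j},\qquad\|z_{n,j}\|_r\le K\rho^j.$$

For $1\le n\le j$ we use the trivial bound $\|\mathbb E_0z_{n,j}\|_q\le K\rho^j$. For $n>j$, duality and (7) give

$$\|\mathbb E_0z_{n,j}\|_q=\sup_U|\mathbb E(Uz_{n,j})|\le8K\rho^j\,\alpha(n-j)^{\kappa/(2+\kappa)},$$

where $U$ ranges over the $\mathcal F_0$-measurable variables with $\|U\|_r\le1$. Summing over $n$ and then over $j$, we obtain from (A3)

$$\sum_{n\ge1}\|\mathbb E_0w_n\|_q\le K\sum_{j\ge0}\rho^j\Big\{j+8\sum_{h\ge1}\alpha(h)^{\kappa/(2+\kappa)}\Big\}<\infty. \tag{9}$$

For $h\ge1$, Hölder's inequality gives $\|\mathbb E(\mathbf W_0w_h)\|\le\|\mathbf W_0\|_r\|\mathbb E_0w_h\|_q$. Taking for $\boldsymbol\lambda$ the coordinate vectors, and transposing for negative $h$, we see that $\sum_{h\in\mathbb Z}\mathbb E(\mathbf W_h\mathbf W_0^\top)$ converges absolutely. Its blocks are the series $\boldsymbol\Psi(\nu,\nu')$. Consequently

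$$\sigma^2:=\boldsymbol\lambda^\top\boldsymbol\Psi\boldsymbol\lambda=\lim_{N\to\infty}\sum_{|h|<N}\Big(1-\frac{|h|}N\Big)\mathbb E(w_0w_h)=\lim_{N\to\infty}\frac{\mathbb ES_N^2}{N}\ge0.$$

By (9), the series

$$g_n=\sum_{k\ge1}\mathbb E_nw_{n+k}$$

converges in $L^q$. Its sum is a fixed function of $(\boldsymbol\epsilon_n^*,\boldsymbol\epsilon_{n-1}^*,\dots)$, so $(w_n,g_n)$ is stationary and ergodic. The tower property gives

$$\mathbb Eg_n=0,\qquad g_{n-1}=\mathbb E_{n-1}(w_n+g_n). \tag{10}$$

Finally, $w_ng_n$ is integrable because $w_n\in L^r$ and $g_n\in L^q$. The variable $Q_n=w_n^2+2w_ng_n$ has mean

$$\mathbb EQ_n=\mathbb Ew_0^2+2\sum_{k\ge1}\mathbb E(w_0w_k)=\sigma^2. \tag{11}$$

### ⋄ Step 3: replacing $Q_n$ by its mean

Put $\xi_n=Q_n-\sigma^2$. We show that, for real $\tau\to0$,

$$\sup_{n\ge1}\left|\mathbb E\left(e^{i\tau S_{n-1}}\xi_n\right)\right|\longrightarrow0. \tag{12}$$

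Let $1\le k\le m$. Shifting time by $k$ shows that $(S_{n-1},\xi_n)$ has the same law as $(S_{n-1}+\Delta,\ \xi_{n+k})$, where

$$\Delta=(S_{n+k-1}-S_{n-1})-S_k,\qquad \mathbb E|\Delta|\le2m\,\mathbb E|w_0|.$$

Bound $|e^{i\tau\Delta}-1|$ by $|\tau\Delta|$ when $|\xi_{n+k}|\le m$, and by $2$ otherwise. This gives

$$\left|\mathbb E\left(e^{i\tau S_{n-1}}\xi_n\right)-\mathbb E\left(e^{i\tau S_{n-1}}\xi_{n+k}\right)\right|\le2m^2|\tau|\,\mathbb E|w_0|+2\,\mathbb E\left(|\xi_0|\mathbf 1_{|\xi_0|>m}\right).$$

Averaging over $k=1,\dots,m$, we get

$$\limsup_{\tau\to0}\ \sup_{n\ge1}\left|\mathbb E\left(e^{i\tau S_{n-1}}\xi_n\right)\right|\le\mathbb E\Big|\frac1m\sum_{k=1}^m\xi_k\Big|+2\,\mathbb E\left(|\xi_0|\mathbf 1_{|\xi_0|>m}\right).$$

As $m\to\infty$, the first term tends to zero by (11) and the ergodic theorem, and the second because $\xi_0$ is integrable. This proves (12).

### ⋄ Step 4: convergence in distribution of the score

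Define $\varphi_n=\mathbb E\{e^{i\tau S_n}(1+i\tau g_n)\}$. Then

$$\varphi_0=1,\qquad\left|\varphi_n-\mathbb Ee^{i\tau S_n}\right|\le|\tau|\,\mathbb E|g_0|. \tag{13}$$

Since $S_{n-1}$ is $\mathcal F_{n-1}$-measurable, (10) gives $\varphi_{n-1}=\mathbb E\{e^{i\tau S_{n-1}}(1+i\tau w_n+i\tau g_n)\}$. On subtracting, the terms of first order in $\tau$ cancel:

$$\varphi_n-\varphi_{n-1}=\mathbb E\left(e^{i\tau S_{n-1}}R_n\right),\qquad R_n=\left(e^{i\tau w_n}-1-i\tau w_n\right)+i\tau g_n\left(e^{i\tau w_n}-1\right).$$

As $\tau\to0$, we have $R_n/\tau^2\to-Q_n/2$ pointwise. Moreover $|R_n|/\tau^2\le w_n^2/2+|w_ng_n|$, which is integrable. By dominated convergence, $\mathbb E|R_n+\tau^2Q_n/2|=o(\tau^2)$, and by stationarity this expectation does not depend on $n$. Using next (12) and then (13), we obtain, uniformly in $n\ge1$,

$$\begin{aligned}\varphi_n-\varphi_{n-1}&=-\tfrac12\tau^2\,\mathbb E\left(e^{i\tau S_{n-1}}Q_n\right)+o(\tau^2)\\&=-\tfrac12\sigma^2\tau^2\,\mathbb Ee^{i\tau S_{n-1}}+o(\tau^2)\\&=-\tfrac12\sigma^2\tau^2\,\varphi_{n-1}+o(\tau^2).\end{aligned} \tag{14}$$

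Take $\tau=N^{-1/2}$ and $a=1-\sigma^2/(2N)$, so that $0\le a\le1$ for large $N$. By (14) and $\varphi_0=1$,

$$|\varphi_N-a^N|\le\sum_{n=1}^Na^{N-n}\,|\varphi_n-a\varphi_{n-1}|\le N\cdot o(1/N)\longrightarrow0.$$

Since $a^N\to e^{-\sigma^2/2}$, stationarity and (13) yield

$$\mathbb E\exp\Big(i\boldsymbol\lambda^\top N^{-1/2}\sum_{n=0}^{N-1}\mathbf W_n\Big)=\mathbb Ee^{iS_N/\sqrt N}\longrightarrow\exp\left(-\tfrac12\boldsymbol\lambda^\top\boldsymbol\Psi\boldsymbol\lambda\right).$$

This holds for every $\boldsymbol\lambda$, so Lévy's continuity theorem gives (4). Together with Step 1, this proves Theorem 3.1. ∎
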